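\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{A Short Convergence Proof of the Weighted Gradient Tracking Method for Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the weighted gradient tracking method, which Xie, Liu and Chai designed for privacy-preserving distributed optimization over directed graphs. Their main theorem states that all agents converge to the optimal solution when the decaying weight factors have a divergent sum and the step sizes lie below a certain bound. We first observe that the disturbance caused by the decay of the weights telescopes when summed over time. From this we deduce that the trajectories have finite length, and the theorem follows at once. The proof is short and self-contained, and it needs no upper bound on the step sizes. Finally, a two-agent example shows that the monotonicity of the weights, which both proofs use, cannot simply be omitted.
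\end{abstract}

\section{Introduction}
In distributed optimization, the agents of a network minimize the sum of their local objective functions by exchanging messages with their neighbors. Gradient tracking is a standard technique for this task, but its messages can reveal the local gradients. To counter this, \citet{xie2025} multiply the tracked gradients by a decaying weight factor $\lambda_k$. Their main result, Theorem~1 of that paper, is that the modified method still converges to the optimal solution. We know of no other proof of this result. The analyses most relevant to it are of two types, spectral radius-based and small gain-based, and we review them in turn.

Spectral radius-based analyses bound the optimality, consensus and tracking errors by linear combinations of their previous values and show that the coefficient matrix is stable. \citet{qu2018} use this approach for undirected graphs and \citet{pu2021} for directed graphs. \citet{nedic2022} and \citet{akgun2023} treat time-varying directed graphs with time-varying weighted norms, and \citet{xie2025} adapt the approach to decaying weights. However, the coefficient matrix then changes at every iteration and its spectral radius tends to one. Their proof therefore needs a determinant estimate, a separate boundedness argument and two further limit arguments.

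Small gain-based analyses compare whole error sequences and close a cycle of such comparisons. \citet{nedic2017} do this in an exponentially weighted supremum norm and obtain linear convergence. In a related way, \citet{xu2015} compare sums of squared errors. However, these results concern unweighted gradients, for which the optimal solution gives an equilibrium of the iteration. Decaying weights in general destroy this equilibrium, because the individual gradients need not vanish at the optimal solution.

In this paper, we run a small gain argument on sums of \emph{unsquared} errors, for which the effect of the decay telescopes. The contributions are the following. 1) We prove the convergence theorem of \citet{xie2025} by applying one summation lemma three times. The proof uses no weighted average of the states, no specially constructed norm, no spectral radius and no preliminary boundedness argument. 2) We remove the upper bound on the step sizes and show in addition that every trajectory has finite length. 3) We show that the conditions $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$ alone do not imply convergence to the optimal solution. The privacy analysis of \citet{xie2025} is not considered here.

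Besides the small gain cycle, we borrow several ideas, although every estimate is proved below. The vectors $\pi_k$ are those of \citet{nedic2022}. Comparing each agent's update with an exact gradient step taken from its own state follows \citet{akgun2023}. Lemma~\ref{lem:mix} is Doeblin's classical argument \citep[see][]{seneta1981}, which \citet[Lemma~4.1]{wang2026} also use for the push-pull method. Proving convergence through finite length is familiar from descent methods \citep{attouch2013}.

The remaining sections are arranged as follows. Section~\ref{sec:problem} states the problem and the algorithm. Section~\ref{sec:conv} contains the whole proof. Section~\ref{sec:weights} examines the monotonicity of the weights, and Section~\ref{sec:concl} gives the conclusions.

\textit{Notation:} We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones column vector and $\|\cdot\|_2$ for the Euclidean norm. Inequalities between vectors hold entrywise. For $\mathbf z\in\mathbb R^{n\times p}$ with rows $z_1^T,\dots,z_n^T$, we put
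\[
\|\mathbf z\|:=\sum_{i=1}^n\|z_i\|_2,\qquad D(\mathbf z):=\max_{i,j}\|z_i-z_j\|_2 .
\]

\section{Problem Formulation and Algorithm}\label{sec:problem}
\subsection{Problem Formulation}
A group of $n$ agents communicates over a directed graph $\mathbb G=([n],\mathcal E)$, where $(j,i)\in\mathcal E$ means that agent $j$ can send to agent $i$. Agent $i$ holds a function $f_i:\mathbb R^p\to\mathbb R$, and the common task is
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^p} f(x)=\sum_{i=1}^n f_i(x).
\end{equation}
We work under the five assumptions of \citet{xie2025}, in which $L,\mu,a,b$ are positive constants.

\begin{assumption}\label{as:smooth}
Every $f_i$ is differentiable, and $\|\nabla f_i(x)-\nabla f_i(u)\|_2\le L\|x-u\|_2$ for all $x,u$.
\end{assumption}
\begin{assumption}
Every $f_i$ satisfies $\langle\nabla f_i(x)-\nabla f_i(u),x-u\rangle\ge\mu\|x-u\|_2^2$ for all $x,u$.
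\end{assumption}
\begin{assumption}
$\mathbb G$ is strongly connected.
\end{assumption}
\begin{assumption}
The matrices $A_k$, $k\ge1$, are row-stochastic, with $[A_k]_{ij}\ge a$ if $i=j$ or $(j,i)\in\mathcal E$, and $[A_k]_{ij}=0$ otherwise.
\end{assumption}
\begin{assumption}\label{as:B}
The matrices $B_k$, $k\ge1$, are column-stochastic, with $[B_k]_{ij}\ge b$ if $i=j$ or $(j,i)\in\mathcal E$, and $[B_k]_{ij}=0$ otherwise.
\end{assumption}

Put $\hat L=nL$ and $\hat\mu=n\mu\le\hat L$. Then $\nabla f$ is $\hat L$-Lipschitz and $f$ is $\hat\mu$-strongly convex. Hence \eqref{eq:problem} has exactly one solution $x^*$, and $\nabla f(x^*)=0$.

\subsection{The Weighted Gradient Tracking Method}
Agent $i$ keeps a state $x_i^k\in\mathbb R^p$ and a direction $y_i^k\in\mathbb R^p$, and uses a step size $\alpha_i\ge0$. Let $\mathbf x^k$, $\mathbf y^k$ and $G_k$ be the $n\times p$ matrices whose $i$-th rows are the transposes of $x_i^k$, $y_i^k$ and $\nabla f_i(x_i^k)$. Put $\bm\alpha=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$, $\check\alpha=\max_i\alpha_i$ and $\mathbf g^k=\lambda_kG_k$. The method of \citet{xie2025} starts from an arbitrary $\mathbf x^1$ and from $\mathbf y^1=\mathbf g^1$, and iterates
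\begin{subequations}\label{eq:alg}
\begin{align}
\mathbf x^{k+1}&=A_k(\mathbf x^k-\bm\alpha\mathbf y^k),\label{eq:x}\\
\mathbf y^{k+1}&=B_k\mathbf y^k+\mathbf g^{k+1}-\mathbf g^k.\label{eq:y}
\end{align}
\end{subequations}
The weight factors are \emph{decaying}, which means that $0\le\lambda_{k+1}\le\lambda_k$ and $\lambda_k\to0$. This is the sense in which the term is used in the original proof.

\section{Convergence Analysis}\label{sec:conv}
In this section, we first derive three relations between error sequences and then combine them into the convergence result. Define stochastic vectors by $\pi_1=\frac1n\mathbf 1$ and $\pi_{k+1}=B_k\pi_k$, and let
\begin{align*}
d_k&:=D(\mathbf x^k), & r_k&:=\max_i\|x_i^k-x^*\|_2,\\
s_k&:=\max_i\|y_i^k\|_2, & \varepsilon_k&:=\max_i\big\|y_i^k-\lambda_k[\pi_k]_i\nabla f(x_i^k)\big\|_2 .
\end{align*}
Since $x_i^{k+1}$ is a convex combination of the points $x_j^k-\alpha_jy_j^k$, we have
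\begin{equation}\label{eq:move}
\|x_i^{k+1}-x_i^k\|_2\le d_k+\check\alpha s_k .
\end{equation}
The main step is to show that $d_k+s_k$ is summable.

\subsection{Basic Definitions and Lemmas}
We compare sequences through their partial sums.

\begin{definition}
For nonnegative sequences, $u_k\lesssim w_k$ means that there is a constant $C$, independent of $N$, such that
\[
\sum_{k=1}^Nu_k\le C\Big(1+\sum_{k=1}^Nw_k\Big)\quad\text{for all }N\ge1 .
\]
\end{definition}

This relation is transitive. It is unaffected by positive constant factors and by changes to finitely many terms. If $u_k\lesssim w_k$ and $u_k'\lesssim w_k$, then $u_k+u_k'\lesssim w_k$. The following lemma produces such relations.

\begin{lemma}\label{lem:sum}
Let $v_k,w_k,\theta_k$ and $c$ be nonnegative. Suppose that, for some $K$ and all $k\ge K$, we have $\theta_k\le1$ and
\[
v_{k+n}\le(1-\theta_k)v_k+c\sum_{m=k}^{k+n-1}w_m .
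\]
Then $\theta_kv_k\lesssim w_k$.
\end{lemma}
\begin{proof}
Let $N\ge K+n$. Summing over $K\le k\le N-n$ and adding nonnegative terms on the right gives
\[
\sum_{k=K+n}^Nv_k\le\sum_{k=K}^N(1-\theta_k)v_k+cn\sum_{k=K}^Nw_k .
\]
This rearranges to $\sum_{k=K}^N\theta_kv_k\le\sum_{k=K}^{K+n-1}v_k+cn\sum_{k=K}^Nw_k$.
\end{proof}

If $M$ is row-stochastic, the rows of $M\mathbf z$ lie in the convex hull of the rows of $\mathbf z$, so $M$ increases neither $D$ nor the largest row length. If $M$ is column-stochastic, then $\|M\mathbf z\|\le\sum_{i,j}M_{ij}\|z_j\|_2=\|\mathbf z\|$. Over $n$ iterations, the mixing matrices contract strictly.

\begin{lemma}\label{lem:mix}
Let $\eta=\min\{a,b\}^n$, $P_k=A_{k+n-1}\cdots A_k$ and $Q_k=B_{k+n-1}\cdots B_k$. All entries of $P_k$ and $Q_k$ are at least $\eta$. Moreover, $D(P_k\mathbf z)\le(1-\eta)D(\mathbf z)$ for all $\mathbf z$, and $\|Q_k\mathbf z\|\le(1-\eta)\|\mathbf z\|$ whenever $\mathbf 1^T\mathbf z=0$.
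\end{lemma}
\begin{proof}
Any agent reaches any other along a path with fewer than $n$ edges. Padding the path with self-loops to length $n$ gives the bound on the entries. We can therefore write
\[
P_k=\tfrac\eta n\mathbf 1\mathbf 1^T+(1-\eta)P',\qquad Q_k=\tfrac\eta n\mathbf 1\mathbf 1^T+(1-\eta)Q',
\]
with $P'$ row-stochastic and $Q'$ column-stochastic. The two contractions follow because $\mathbf 1\mathbf 1^T\mathbf z$ has equal rows, and vanishes if $\mathbf 1^T\mathbf z=0$.
\end{proof}

We now apply Lemma~\ref{lem:sum} to the consensus, tracking and optimality errors.

\begin{lemma}\label{lem:three}
Under Assumptions \ref{as:smooth}--\ref{as:B}, with $\check\alpha>0$ and decaying weight factors,
\[
\text{(a)}\ \ d_k\lesssim s_k,\qquad
\text{(b)}\ \ \varepsilon_k\lesssim\lambda_k(d_k+s_k),\qquad
\text{(c)}\ \ \lambda_kr_k\lesssim\varepsilon_k .
\]
\end{lemma}
\begin{proof}
(a) By \eqref{eq:x}, $\mathbf x^{k+n}=P_k\mathbf x^k-\sum_{m=k}^{k+n-1}A_{k+n-1}\cdots A_m\bm\alpha\mathbf y^m$. The rows of the $m$-th summand have length at most $\check\alpha s_m$. Hence Lemma~\ref{lem:mix} gives
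\[
d_{k+n}\le(1-\eta)d_k+2\check\alpha\sum_{m=k}^{k+n-1}s_m ,
\]
and Lemma~\ref{lem:sum} applies.

(b) Let $\mathbf e^k=\mathbf y^k-\pi_k\mathbf 1^T\mathbf g^k$. By \eqref{eq:y},
\[
\mathbf e^{k+1}=B_k\mathbf e^k+(I-\pi_{k+1}\mathbf 1^T)(\mathbf g^{k+1}-\mathbf g^k).
\]
Since $\mathbf 1^T\mathbf e^1=0$, induction gives $\mathbf 1^T\mathbf e^k=0$ for all $k$. The last term above has norm at most $2\|\mathbf g^{k+1}-\mathbf g^k\|$, because $\pi_{k+1}\mathbf 1^T$ is column-stochastic. Iterating $n$ times and using Lemma~\ref{lem:mix}, we get
\[
\|\mathbf e^{k+n}\|\le(1-\eta)\|\mathbf e^k\|+2\sum_{m=k}^{k+n-1}\|\mathbf g^{m+1}-\mathbf g^m\| ,
\]
so $\|\mathbf e^k\|\lesssim\|\mathbf g^{k+1}-\mathbf g^k\|$ by Lemma~\ref{lem:sum}. Next, $\lambda_{k+1}\le\lambda_k$ and two uses of the triangle inequality give the key estimate
\begin{equation}\label{eq:key}
\begin{aligned}
\|\mathbf g^{k+1}-\mathbf g^k\|
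&\le(\lambda_k-\lambda_{k+1})\|G_k\|+\lambda_{k+1}\|G_{k+1}-G_k\|\\
&\le\lambda_k\|G_k\|-\lambda_{k+1}\|G_{k+1}\|+2\lambda_{k+1}\|G_{k+1}-G_k\| .
\end{aligned}
\end{equation}
The first two terms of the last line telescope, with partial sums at most $\lambda_1\|G_1\|$. The third is at most $2\hat L\lambda_k(d_k+\check\alpha s_k)$ by Assumption~\ref{as:smooth} and \eqref{eq:move}. Thus $\|\mathbf e^k\|\lesssim\lambda_k(d_k+s_k)$. Finally,
\[
y_i^k-\lambda_k[\pi_k]_i\nabla f(x_i^k)=e_i^k+\lambda_k[\pi_k]_i\sum_{j=1}^n\big(\nabla f_j(x_j^k)-\nabla f_j(x_i^k)\big),
\]
so $\varepsilon_k\le\|\mathbf e^k\|+\hat L\lambda_kd_k$. This proves (b).

(c) For $0\le t\le\hat\mu/\hat L^2$, expanding the square gives
\begin{equation}\label{eq:gd}
\|x-t\nabla f(x)-x^*\|_2^2\le(1-2\hat\mu t+\hat L^2t^2)\|x-x^*\|_2^2\le\big(1-\tfrac{\hat\mu}2t\big)^2\|x-x^*\|_2^2 ,
\end{equation}
and $\hat\mu t\le1$. Choose $K>n$ such that $\check\alpha\lambda_k\le\hat\mu/\hat L^2$ for all $k\ge K$, and let $k\ge K$. Put $t_k=\lambda_k\bm\alpha\pi_k\in\mathbb R^n$, and let $\rho_k\in\mathbb R^n$ have the entries $\|x_i^k-x^*\|_2$. The point $x_j^k-\alpha_jy_j^k$ lies within $\check\alpha\varepsilon_k$ of the exact gradient step $x_j^k-[t_k]_j\nabla f(x_j^k)$. Hence \eqref{eq:x}, \eqref{eq:gd} and the triangle inequality give
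\[
\rho_{k+1}\le A_k\big(I-\tfrac{\hat\mu}2\operatorname{diag}(t_k)\big)\rho_k+\check\alpha\varepsilon_k\mathbf 1 .
\]
Use this at time $k$ with $\rho_k\le r_k\mathbf 1$, and at the next $n-1$ times with the negative term discarded. The result is
\[
\rho_{k+n}\le r_k\big(\mathbf 1-\tfrac{\hat\mu}2P_kt_k\big)+\check\alpha\sum_{m=k}^{k+n-1}\varepsilon_m\mathbf 1 .
\]
By Lemma~\ref{lem:mix}, $\pi_k=Q_{k-n}\pi_{k-n}\ge\eta\mathbf 1$, and so $P_kt_k\ge\eta^2\check\alpha\lambda_k\mathbf 1$. Therefore
\[
r_{k+n}\le\big(1-\tfrac{\hat\mu}2\eta^2\check\alpha\lambda_k\big)r_k+\check\alpha\sum_{m=k}^{k+n-1}\varepsilon_m ,
\]
and Lemma~\ref{lem:sum} gives (c).
\end{proof}

\subsection{Convergence Results}
The three relations form a cycle that contains the vanishing factor $\lambda_k$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:smooth}--\ref{as:B}, take any step sizes with $\check\alpha>0$ and any decaying weight factors with $\sum_{k=1}^\infty\lambda_k=\infty$. Then, for every $\mathbf x^1$ and every $i\in[n]$, the iterates of \eqref{eq:alg} satisfy
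\[
\sum_{k=1}^\infty\|x_i^{k+1}-x_i^k\|_2<\infty\qquad\text{and}\qquad\lim_{k\to\infty}x_i^k=x^* .
\]
\end{theorem}
\begin{proof}
Since $\|\nabla f(x_i^k)\|_2\le\hat Lr_k$, we have $s_k\le\hat L\lambda_kr_k+\varepsilon_k$. Parts (a), (c) and (b) of Lemma~\ref{lem:three}, in this order, give
\[
d_k+s_k\ \lesssim\ s_k\ \lesssim\ \varepsilon_k\ \lesssim\ \lambda_k(d_k+s_k).
\]
Thus there is a constant $C$ such that
\[
\sum_{k=1}^N(1-C\lambda_k)(d_k+s_k)\le C\quad\text{for all }N .
\]
As $1-C\lambda_k\ge\frac12$ for all but finitely many $k$, the sequence $d_k+s_k$ is summable. By \eqref{eq:move}, every trajectory has finite length and hence converges. In particular, $r_k$ has a limit. Parts (c) and (b) now show that $\sum_k\lambda_kr_k<\infty$. Since $\sum_k\lambda_k=\infty$, the limit of $r_k$ is zero.
\end{proof}

Theorem~1 of \citet{xie2025} asserts $x_i^k\to x^*$ under the same hypotheses together with an upper bound on $\check\alpha$. It is therefore contained in Theorem~\ref{thm:main}.

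The proof above also avoids two steps of the original argument that do not hold as stated. First, Lemma~8(b) there claims that $\sum_{i=1}^k\prod_{j=i+1}^k(1-c\lambda_j)$ stays bounded, but for $c=1$ and $\lambda_j=1/j$ this sum equals $(k+1)/2$. Second, the original proof infers $\lambda_{k+1}/\lambda_k\to1$ from monotonicity and $\sum_k\lambda_k=\infty$, which fails for $\lambda_k=2^{-\lfloor\log_2k\rfloor}$. Theorem~\ref{thm:main} covers both of these sequences.

\section{Weight Factor Analysis}\label{sec:weights}
In this section, we show that the monotonicity of $\lambda_k$ can be relaxed but not omitted.

Suppose first that $\lambda_k\ge0$ tends to zero, has a divergent sum and has bounded variation. Put $\tau_k=\sum_{m\ge k}|\lambda_{m+1}-\lambda_m|$. Then $\tau_k$ decreases to zero, $\lambda_k\le\tau_k$ and $|\lambda_{k+1}-\lambda_k|=\tau_k-\tau_{k+1}$. So \eqref{eq:key} and Lemma~\ref{lem:three}(b) hold with $\tau$ in place of $\lambda$ on their right-hand sides. Parts (a) and (c) do not use monotonicity. The cycle then closes with the factor $\tau_k$, and Theorem~\ref{thm:main} remains valid.

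Without any such condition, the conclusion can fail however small the step sizes are. Take two mutually connected agents with $p=1$, $f_1(x)=\frac12(x-1)^2$ and $f_2(x)=\frac12(x+1)^2$, so that $x^*=0$. Let $\alpha_1=\alpha_2=\alpha>0$, $\mathbf x^1=0$ and $v=(-1,1)^T$. For any $\delta\in(0,1)$ and $k_0\ge0$, set
\[
A_k=\mathbf 1\Big(\frac12\mathbf 1-\frac{(-1)^k}4v\Big)^T,\qquad
B_k=\frac12\mathbf 1\mathbf 1^T,\qquad
\lambda_k=\frac{1+(-1)^k\delta}{k+k_0}.
\]
Assumptions \ref{as:smooth}--\ref{as:B} hold, and the weights are positive, tend to zero and have a divergent sum. Since $A_k$ has equal rows, $\mathbf x^k=\xi_k\mathbf 1$ for a scalar $\xi_k$, and $G_k=\xi_k\mathbf 1+v$. With the convention $\lambda_0=0$, induction on \eqref{eq:y} gives $\mathbf y^k=\lambda_k\xi_k\mathbf 1+(\lambda_k-\lambda_{k-1})v$. Then \eqref{eq:x} becomes
\[
\xi_{k+1}-\xi_k=-\alpha\lambda_k\xi_k+\frac\alpha2(-1)^k(\lambda_k-\lambda_{k-1}).
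\]
If $\xi_k\to0$, then $k(\xi_{k+1}-\xi_k)\to\alpha\delta>0$, which forces $\xi_k\to\infty$, a contradiction. Hence the states do not converge to $x^*$. For small $\delta$ and large $k_0$, all the ratios $\lambda_{k+1}/\lambda_k$ in this example are as close to one as desired.

\section{Conclusions}\label{sec:concl}
In this paper, we have given a short proof of the convergence theorem of \citet{xie2025} for weighted gradient tracking. By the telescoping estimate \eqref{eq:key}, the summed errors are bounded by a constant plus a small multiple of themselves, so the trajectories have finite length. The divergence of $\sum_k\lambda_k$ is needed only to identify the limit. The proof places no upper bound on the step sizes and extends to weights of bounded variation. Like the original theorem, the result is asymptotic, and it gives neither a convergence rate nor an explicit bound on the transient caused by large step sizes.

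\end{document}
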